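# How Fast Can Weights Move a Clustering?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weighted clustering algorithms reweight the data between iterations, in the hope of spreading the centers faster and escaping poor local optima. We determine how much any such scheme can achieve. On large samples from a positive density on $\mathbb R^d$, $d\ge2$, weights can steer $k$-means from any centers to any others. The worst-case number of rounds is $\Theta(1+\log k/\log d)$, with absolute constants. From Forgy's initialization, on a non-uniform density on the cube, $(1/d+o(1))\log_2k$ rounds are necessary and sufficient to approach the optimal loss. Soft memberships have no such speed limit: two rounds suffice for EM, and three for $k$-harmonic means.

**Keywords:** Clustering algorithms, Reweighting, Voronoi diagrams.

## 1 Introduction

Boosting has inspired several clustering algorithms that reweight their data as they run [1, 2]. Nock and Nielsen [3, 4] gave these methods an abstract form, which alternates a weighted clustering step with a weight update. They derived one update from the information divergence, and obtained weighted versions of $k$-means, EM and $k$-harmonic means ($k$-Hmeans). Their experiments suggest that weights spread the centers more rapidly and help them leave poor local optima.

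The abstract scheme, however, accepts any weight update. This raises a question that no single update can settle: *where can weights take the centers, and in how few rounds?* We know of no earlier bound on this number. Ackerman *et al.* [5] classify clustering methods by their response to one fixed weighting. In robotics, time-varying densities are used to guide Lloyd-type flows [6], and running times are known for some fixed control laws [7] and for motion at bounded speed [8]. None of these works optimizes the number of iterations over all sequences of weights.

This paper answers the question for the three algorithms of [3]. For $k$-means, every target can be reached in $O(1+\log k/\log d)$ rounds, however close together or far apart the centers are, and this is optimal for all $k$ and all $d\ge2$. From a random initialization we find the exact leading constant, using samples and weights of polynomial size. For EM and $k$-Hmeans, the number of rounds does not grow at all. The lower bounds apply to every reweighting rule, including that of [3]. The upper bounds use weights that depend on the target, so they measure the power of reweighting and do not compute optimal clusterings.

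Section 2 sets up the problem. Section 3 treats $k$-means in the worst case, and Section 4 treats Forgy's initialization. Section 5 covers soft memberships, and Section 6 concludes.

## 2 Definitions and Preliminaries

Let $S\subset\mathbb R^d$ have $m$ points. A *configuration* $\boldsymbol\mu=(\mu_1,\dots,\mu_k)$ consists of $k$ distinct centers. We write $|\cdot|$ for the Euclidean norm and $B(x,r)$ for a closed ball. In one *round*, we choose positive weights $\mathbf w$ on $S$ and replace each center by

$$\mu_i'=\frac{\sum_{x\in S}w(x)g_i(x)\,x}{\sum_{x\in S}w(x)g_i(x)}.\tag{2.1}$$

The three algorithms of [3] differ in the functions $g_i$.

- For $k$-means, $g_i$ is the indicator of the set $S_i$ of points nearest to $\mu_i$. Ties are broken arbitrarily, and the center of an empty cluster stays in place.
- For EM, $g_i(x)=e^{-|x-\mu_i|^2/2}/\sum_je^{-|x-\mu_j|^2/2}$.
- For $k$-Hmeans, $g_i(x)=|x-\mu_i|^{-a-2}\big(\sum_j|x-\mu_j|^{-a}\big)^{-2}$, with $a>0$.

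The weights are free in every round, including the first.

**Definition 2.1.** *Let $S$ be the first $m$ terms of an i.i.d. sequence whose density $f$ is positive on $\mathbb R^d$. We say that $\boldsymbol\mu$ can be steered to $\boldsymbol\nu$ in $t$ rounds if, almost surely, for all large $m$, some $t$ rounds lead from $\boldsymbol\mu$ to $\boldsymbol\nu$, up to relabeling. The steering time is the least $T$ such that every configuration can be steered to every other in at most $T$ rounds.*

We write $T_{\rm KM}(k,d)$, $T_{\rm EM}(k,d)$ and $T_{\rm HM}(k,d)$ for the three steering times. Our bounds on them hold for every $f$.

Voronoi cells are convex, so every round of $k$-means, on any dataset, satisfies

$$|\mu_i'-\mu_i|\le|\mu_i'-\mu_j|\qquad\text{for all }i,j.\tag{2.2}$$

**Definition 2.2.** *A step is a transition $\boldsymbol\mu\to\boldsymbol\nu$ in which each $\nu_i$ lies in the open Voronoi cell $V_i$ of $\mu_i$. A move replaces a finite set $P$ by $\phi(P)$, where each $\phi(p)$ lies in the closed Voronoi cell of $p$.*

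Points can merge in a move, but not in a step. We use three elementary facts.

- **(F1)** Displacing each point by at most half the distance to its nearest neighbor is a move. With strict inequality, it is a step.
- **(F2)** If the points lie in an affine subspace, any displacements orthogonal to it form a step.
- **(F3)** If the points lie on a sphere, sliding each along its open ray from the center is a step.

**Lemma 2.1.** *Suppose that $B(\nu_i,3\kappa)\subset V_i$ for all $i$, and that $S$ meets every ball of radius $\kappa$ contained in one of these balls. Then one round of $k$-means leads from $\boldsymbol\mu$ to $\boldsymbol\nu$, with weights in $[1,\,1+m\operatorname{diam}(S)/\kappa]$.*

*Proof.* For every unit vector $u$, the cluster $S_i$ meets $B(\nu_i+2\kappa u,\kappa)$. Hence its convex hull contains $B(\nu_i,\kappa)$. Put $\Lambda=m\operatorname{diam}(S)/\kappa$ and $v=\sum_{x\in S_i}(x-\nu_i)$. As $|v|\le\Lambda\kappa$, we can write $\nu_i-v/\Lambda$ as a convex combination $\sum_{x\in S_i}\lambda_xx$. The weights $w(x)=1+\Lambda\lambda_x$ satisfy $\sum_{x\in S_i}w(x)(x-\nu_i)=0$. ∎

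In the setting of Definition 2.1, any finite sequence of steps is therefore realized by weights once $m$ is large.

## 3 Steering Weighted k-means

**Theorem 3.1.** *There is an absolute constant $C$ such that, for all $k\ge1$ and $d\ge2$,*

$$1+\lfloor\log_{d+2}k\rfloor\ \le\ T_{\rm KM}(k,d)\ \le\ C\,(1+\log_{d+2}k).$$

The lower bound comes from the fact that $d+1$ centers can enclose another one. For the upper bound, we gather all the centers near one point and then send them to their targets. We do not try to optimize $C$.

### 3.1 The Lower Bound

Let $v_0=0$, and let $v_1,\dots,v_{d+1}$ be unit vectors forming a regular simplex. For every $x$, some $j\ge1$ has $x\cdot v_j\ge|x|/d$. Define

$$X_0=\{0\},\qquad X_{t+1}=\bigcup_{j=0}^{d+1}\Big(\frac{v_j}{2d}+\frac{X_t}{8d^2}\Big).$$

**Lemma 3.1.** *If the initial centers include $z+rX_t$, then $B(z,r)$ contains a center at each of the times $0,\dots,t$. This holds for all data, weights and other centers.*

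*Proof.* The claim at time $0$ holds because $0\in X_t$. We argue by induction from $X_t$ to $X_{t+1}$, taking $z=0$ and $r=1$. At any time $s\le t$, there are centers $y_j/(2d)$ with $|y_j-v_j|\le1/(4d)$ for $0\le j\le d+1$. Let $x/(2d)$ be the next position of the center $y_0/(2d)$, and choose $j\ge1$ with $x\cdot v_j\ge|x|/d$. By (2.2),

$$|x|/d\le2x\cdot(y_j-y_0)\le|y_j|^2-|y_0|^2\le2 .$$

So this center lies in the unit ball at time $s+1$. ∎

The set $X_t$ has at most $(d+2)^t$ points. Choosing a ball that misses the target gives the lower bound of Theorem 3.1.

### 3.2 Reduction to Gathering

We say that a sequence of moves *gathers* a set if it reduces the set to one point. Actual centers cannot merge in a step, so we represent a merged point by a tiny group of centers.

**Lemma 3.2.** *There is $\Lambda=\Lambda(k,d)$ such that any $k$ or fewer distinct points of the unit sphere can be brought onto any given line through $0$ in four steps, within $B(0,\Lambda)$.*

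*Proof.* Call the points $u_j$. For small $c=c(k,d)>0$, each band $\{e:|e\cdot u_j|<c\}$ covers less than a fraction $1/k$ of the sphere. So some unit vector $e$ has $|e\cdot u_j|\ge c$ for all $j$.

Put $M=2/c$. By (F3), we may step to $y_j=M^ju_j$. We then go to $x_j=M^je/(e\cdot u_j)$. This is a step, since for $i\ne j$,

$$|x_j-y_i|^2-|x_j-y_j|^2\ge M^{2i}+M^{2j}-2M^{i+j}/c>0 .$$

The points now lie on a line. By (F2), one step turns this line by any angle up to $\pi/4$, multiplying norms by at most $\sqrt2$. Two such steps reach the given line. ∎

**Lemma 3.3.** *Let $d\ge2$. If $s$ moves gather $\{\mu_1,\dots,\mu_k\}$, then $5s+12$ steps lead from $\boldsymbol\mu$ to any configuration $\boldsymbol\nu$.*

*Proof.* Call a configuration a *$\delta$-halo* of $P$ if each center is at distance exactly $\delta$ from some $p\in P$. For small $\delta$ this splits the centers into groups, one for each $p$.

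Let $\phi$ be a move on $P$, and fix a small $\varepsilon>0$. We claim that, for all small $\delta$, five steps turn any $\delta$-halo of $P$ into an $\varepsilon$-halo of $\phi(P)$.

Let $n_p$ be the unit vector along $\phi(p)-p$, or any unit vector if $\phi(p)=p$. By Lemma 3.2, we align the group of $p$ on a line through $p$ orthogonal to $n_p$. Each group stays in $B(p,\Lambda\delta)$, so the groups do not interfere. Next, send the center at $p+y$ to

$$\phi(p)+y-\sqrt{\varepsilon^2-|y|^2}\;n_p,$$

which is at distance $\varepsilon$ from $\phi(p)$. Within a group, this is allowed by (F2). As $\delta\to0$, the destination tends uniformly to $\phi(p)-\varepsilon n_p$. That point lies on the segment $[p,\phi(p))$, or close to $p$, and hence in the open cell of $p$. So the other groups do not interfere either, which proves the claim.

One short step turns $\boldsymbol\mu$ into a halo of itself. We simulate the $s$ moves, and one more move that takes the remaining point to $0$. Choose a unit vector $e$ for which the numbers $e\cdot\nu_i$ are distinct. In four steps, align the centers at points $y_i$ of a line orthogonal to $e$, and finish with

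$$y_i\ \to\ y_i+(e\cdot\nu_i)e\ \to\ \nu_i .$$

The first transition is a step by (F2). The second is a step when all $y_i=0$, by (F2), and so also when the last halo is small enough. The radii of the halos are chosen from last to first. ∎

In bounded dimension, gathering is easy.

**Lemma 3.4.** *One move reduces any $n\ge2$ points to at most $(1-3^{-d}/2)n$ points. Two moves gather any $n\le d+1$ points.*

*Proof.* Take a Euclidean minimum spanning tree. Its edges meet at angles of at least $\pi/3$, so by a volume bound its degrees are at most $3^d$. It therefore has a matching with at least $(n-1)/3^d$ edges. The open ball having a tree edge as diameter contains none of the points, since such a point would give a shorter tree. Hence every matched pair can merge at its midpoint.

For the second claim, make the points affinely independent by (F1), and then move them all to their circumcenter. ∎

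### 3.3 Gathering in High Dimension

We now show that a bounded number of moves divides the number of points by $\Omega(d)$. Let $d\ge4$. For a nonempty finite set $O$, put $\rho(x)=\operatorname{dist}(x,O)$. Call a set *sparse* if it misses $O$ and any two of its points satisfy

$$|p-q|\ge\tfrac17\max\{\rho(p),\rho(q)\}.$$

The set $O$ is only a reference for measuring scales, and need not be occupied. We choose it by the greedy rule used for density nets [9].

**Lemma 3.5.** *For any set $P$ of $n\ge d$ points, there is a set $O$ with $|O|\le2n/d$ such that one move makes $P$ sparse.*

*Proof.* Let $\ell=\lfloor d/2\rfloor$, and let $r(p)$ be the distance from $p$ to its $\ell$-th nearest other point. Scan $P$ by nondecreasing $r$. Put $p$ in $O$ if $B(p,r(p))$ misses the balls of the earlier members of $O$. These disjoint balls each hold at least $\ell+1\ge d/2$ points, so $|O|\le2n/d$. Also, $\rho(p)\le2r(p)$ for every $p\in P$.

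Call $q\ne p$ *near* $p$ if $|q-p|<r(p)$. At most $\ell-1$ points are near $p$. In the same order, choose a unit vector $\xi_p$ orthogonal to $q-p$ for every near $q$, and to $\xi_q$ for every earlier near $q$. These are fewer than $d$ linear conditions. Put $p'=p+r(p)\xi_p/3$.

The point $p'$ is strictly closer to $p$ than to any other $q\in P$. This follows from orthogonality if $q$ is near $p$, and from the triangle inequality otherwise. So we have a move, and $p'\notin O$.

Let $q$ come before $p$. If $q$ is near $p$, then $(p'-q')\cdot\xi_p=r(p)/3$. Otherwise $|p'-q'|\ge r(p)-2r(p)/3$. In both cases $|p'-q'|\ge r(p)/3$, while $\rho(p')$ and $\rho(q')$ are at most $7r(p)/3$. ∎

The points of a sparse set can travel simultaneously, each at its own scale. We measure their journeys by the quasihyperbolic distance [10],

$$h(x,y)=\inf_\gamma\int_\gamma\frac{|dz|}{\rho(z)},$$

where $\gamma$ ranges over paths from $x$ to $y$ avoiding $O$. We prevent collisions by random detours, in the spirit of [11].

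**Lemma 3.6.** *There is an absolute constant $N$ with the following property. If $P$ and $Q$ are finite sparse sets, and $\phi:P\to Q$ satisfies $h(p,\phi(p))<25$ for all $p$, then $N+1$ moves lead from $P$ to $\phi(P)$.*

*Proof.* Write $\rho_p=\rho(p)$, $A=7+25e^{25}$ and $\eta=1/(2A^2)$. Join $p$ to $\phi(p)$ by a path $\gamma_p$ of quasihyperbolic length below $25$, parametrized on $[0,1]$ at constant Euclidean speed. Since $\rho$ is 1-Lipschitz, $\ln\rho$ varies by less than $25$ along the path. Its speed is therefore at most $25e^{25}\rho_p$. For unit vectors $\xi_p$ to be chosen, put

$$z_p(s)=\gamma_p(s)+s\,\eta\,\rho(\phi(p))\,\xi_p .$$

Then $z_p$ has speed at most $A\rho_p$, and $\rho_p/(2A)\le\rho(z_p(s))\le2A\rho_p$.

Let $N\ge8A^2$. We want, for all $p\ne q$ and $s\in\{0,1/N,\dots,1\}$,

$$|z_p(s)-z_q(s)|\ge\frac{2A}{N}\max\{\rho_p,\rho_q\}.\tag{3.3}$$

For $s\le1/(28A)$ this follows from sparsity, because the left side is at least $(1/7-2As)\max\{\rho_p,\rho_q\}$.

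Suppose that (3.3) fails, with $\rho_p\ge\rho_q$. Then $|z_p(s)-z_q(s)|<\rho_p/(4A)$, so $2A\rho_q\ge\rho(z_q(s))\ge\rho_p/(4A)$. Thus $\rho_p$ and $\rho_q$ are within a factor $8A^2$, and $|p-q|\le3A\max\{\rho_p,\rho_q\}$. Call two points with these two properties *neighbors*. The neighbors of any point $p$ lie in $B(p,24A^3\rho_p)$ and are at least $\rho_p/(56A^2)$ apart. So there are at most $C_1^d$ of them, where $C_1,C_2,C_3$ denote absolute constants.

Choose the $\xi_p$ one at a time. Given an earlier neighbor $q$ and a time $s>1/(28A)$, condition (3.3) excludes $\xi_p$ from a ball of radius at most $C_2/N$. A cap of angle $\theta\le\pi/2$ covers at most a fraction $\sin^{d-1}\theta$ of the unit sphere, so this ball covers at most a fraction $(2C_2/N)^{d-1}$. The total excluded fraction is at most

$$N\,C_1^d\,(2C_2/N)^{d-1}\le C_3^dN^{2-d}\le(C_3/\sqrt N)^d .$$

This is less than $1$ when $N>C_3^2$, so (3.3) can be met.

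By (3.3) and (F1), advancing $s$ by $1/N$ is a move. After $N$ moves, all points bound for $y\in Q$ are at distance exactly $\eta\rho(y)$ from $y$. As $Q$ is sparse, all other points are at distance at least $(1/7-\eta)\rho(y)>\eta\rho(y)$ from $y$. One more move takes every point to its destination. ∎

Points on the boundary of an empty ball can merge in one move. The next Lemma provides few balls whose boundaries are within reach of all points. A single point counts as a ball of radius $0$, equal to its own boundary. The proof uses a compressed hierarchy of nets, as in [12], with a count that does not depend on $d$.

**Lemma 3.7.** *For every finite set $P$ missing $O$, there are at most $37|O|$ disjoint closed balls, all missing $O$, such that each $p\in P$ is within $h$-distance $24$ of the boundary of one of them.*

*Proof.* Farthest-point traversal [13] gives subsets $O_j\supset O_{j+1}$ of $O$, for $j\in\mathbb Z$, with two properties. The points of $O_j$ are at least $2^j$ apart, and every point of $O$ is within $2^j$ of $O_j$.

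A *node* is a pair $(c,j)$ with $c\in O_j$. Assign each $p\in P$ to one node, with $4\cdot2^j\le\rho(p)<8\cdot2^j$ and $c$ a point of $O_j$ nearest to $p$. Then $p$ lies in the shell

$$W(c,j)=\{x:\ 4\cdot2^j\le|x-c|\le9\cdot2^j\}.$$

We restrict $j$ to a finite interval containing all the levels used. A node is *crowded* if another point of $O_j$ lies within $30\cdot2^j$ of $c$, and *isolated* otherwise.

*Counting crowded nodes.* Suppose that $(c,j)$ is crowded and $c\in O_{j+6}$. The point that crowds $c$ is not in $O_{j+6}$, and it crowds no other point of $O_{j+6}$ at level $j$, since $60<2^6$. So level $j$ has at most $2|O_j\setminus O_{j+6}|$ crowded nodes. Summing over $j$ gives at most $12|O|$.

*Balls for isolated nodes.* If $(c,j)$ is isolated, each point of $O$ is at distance at most $2^j$ or at least $29\cdot2^j$ from $c$. Hence

$$\rho\ge3\cdot2^j\quad\text{on }W(c,j).\tag{3.4}$$

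Split the isolated nodes into maximal runs $(c,j_0),(c,j_0+1),\dots,(c,j_1)$. There are at most $|O|+12|O|$ runs. Fix a unit vector $e$, and give each run the ball $D$ whose diameter joins $c+4\cdot2^{j_0}e$ to $c+4\cdot2^{j_1}e$. Every $x\in D$ satisfies

$$4\cdot2^j\le|x-c|<8\cdot2^j\tag{3.5}$$

for some level $j$ of the run. In particular, $D$ misses $O$.

For each level $j$ of the run, $\partial D$ has a point at distance $4\cdot2^j$ from $c$. Any point of $W(c,j)$ is joined to it, within the shell, by a radial segment and a circular arc. By (3.4), this path has quasihyperbolic length at most $(5+4\pi)/3<6$.

Balls with the same $c$ are clearly disjoint. Suppose that $x$ lies in balls belonging to $c\ne c'$, with levels $j\le j'$ in (3.5). Then $3\cdot2^{j'}\le\rho(x)<8\cdot2^j$, so $j'\le j+1$ and $|c-c'|<24\cdot2^j$. Since $c'\in O_j$, this contradicts the isolation of $(c,j)$.

*Balls for crowded nodes.* Among the points assigned to a crowded node $(c,j)$, choose a maximal set of representatives whose pairwise angles at $c$ exceed $2\pi/3$. There are at most two. Every assigned point $p$ makes an angle of at most $2\pi/3$ with some representative $y$.

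The segment $[p,y]$ stays at distance at least $2\cdot2^j$ from $c$, and lies in the closed Voronoi cell of $c$ in $O_j$. So $\rho\ge2^j$ along it, and $h(p,y)\le18$. If $y$ lies in the ball $D$ of some run, it is within $h$-distance $6$ of $\partial D$. Otherwise we add $\{y\}$ as a ball of radius $0$. This adds at most $24|O|$ balls. ∎

*Proof of the upper bound in Theorem 3.1.* Take $n\ge d\ge4$ points. Make them sparse by Lemma 3.5, and let $\Sigma$ be the union of the boundaries given by Lemma 3.7. Let $Q$ be a maximal sparse subset of $\Sigma$. It is finite, because $\Sigma$ is compact and misses $O$. By maximality, every point of $\Sigma$ is within $h$-distance $1/6$ of $Q$.

Lemma 3.6 therefore brings all the points into $Q$. As the balls are disjoint, sending each point to the center of its ball is a move. Thus $N+3$ moves reduce $n$ points to at most $74n/d$.

For $d\ge148$ we have $d/74\ge(d+2)^{1/8}$. Repeating the procedure and finishing with Lemma 3.4 gathers $k$ points in $O(1+\log_{d+2}k)$ moves. For $d<148$, Lemma 3.4 alone gives this bound. Lemma 3.3 converts the moves into steps, and Lemma 2.1 converts the steps into rounds. ∎

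## 4 Forgy's Initialization

The configurations of Lemma 3.1 are contrived. We now show that a logarithmic delay also occurs under Forgy's initialization, which picks $k$ data points at random, and we find its constant.

Fix $d\ge2$ and a continuous, positive, non-constant density $f$ on $\Omega=[-1/2,1/2]^d$. Constants may now depend on $d$ and $f$. Let $L(\boldsymbol\mu)=\int\min_i|x-\mu_i|^2f(x)\,dx$, and let $L_k^*$ be its minimum.

We use two results of Zador and Bucklew [14, Theorems 6.2 and 7.5]. First, $k^{2/d}L^*_k$ has a finite positive limit. Second, if $L(\boldsymbol\mu^{(k)})/L_k^*\to1$, then the empirical measures of the centers converge weakly to the probability density $f^*\propto f^{d/(d+2)}$.

**Theorem 4.1.** *Run weighted $k$-means from Forgy's initialization on $m\ge k$ i.i.d. points with density $f$. There are $\varepsilon_0,C>0$ such that the following hold with probability tending to $1$ as $k\to\infty$.*

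1. *For all weights, the loss exceeds $(1+\varepsilon_0)L_k^*$ at every time $t\le\frac1d\log_2(k/\ln k)-C$.*
2. *If $m\ge k^{26d}$, then for every target $\boldsymbol\nu$ in $\Omega$, some weights in $[1,m^2]$ bring each $\mu_i$ within $k^{-2}$ of $\nu_i$ in at most $\frac1d\log_2k+C\sqrt{\log k}$ rounds. In particular, the loss $(1+O(1/k))L_k^*$ is reached in that time.*

*Proof of 1.* As $f$ is not constant, $f\ne f^*$. So there are a ball $B(z,r)$ and $\beta,\delta>0$ with

$$\int_{B(z,r)}f>2\beta+\int_{B(z,r+\delta)}f^* .$$

There is $\varepsilon_0>0$ such that, for large $k$, every configuration of loss at most $(1+\varepsilon_0)L_k^*$ has at most a fraction $\beta+\int_{B(z,r+\delta)}f^*$ of its centers in $B(z,r+\delta)$. Otherwise a sequence of counterexamples would contradict the weak convergence above. With probability tending to $1$, a larger fraction starts in $B(z,r)$. Some center must therefore travel more than $\delta$.

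Let $R_t$ be the largest distance from a point of $\Omega$ to its nearest center at time $t$. The centers stay in $\Omega$, so by (2.2) each travels at most $R_t$ in the next round. Hence $R_{t+1}\le2R_t$, and no center travels more than $2^tR_0$ in $t$ rounds. A union bound over a grid gives $R_0=O((\ln k/k)^{1/d})$ with probability tending to $1$. The claim follows. ∎

*Proof of 2.* Call the last coordinate the *height*, and write $y_i\in\mathbb R^{d-1}$ for the other coordinates of $\mu_i$. Put $b=\lceil\sqrt{\log_2k}\rceil$ and $s=4^{-b}k^{-1/d}$. Link two initial centers if they are within distance $s$. With probability tending to $1$:

- all $|y_i-y_j|$ are at least $k^{-3}$, and all centers are at least $k^{-2}$ from $\partial\Omega$;
- $S$ meets every ball of radius $k^{-25}$ inside $\Omega$;
- every connected component of links has at most $b$ centers.

The first two are direct union bounds. If the third fails, some center has $b$ others within distance $bs$. For large $k$, this has probability at most $k\big(O(k(bs)^d)\big)^b\le k4^{-b^2}\le1/k$.

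The *slack* of a step $\boldsymbol\mu\to\boldsymbol\mu'$ is $\min_{i\ne j}(|\mu_i'-\mu_j|^2-|\mu_i'-\mu_i|^2)$. We build steps of slack at least $k^{-24}$ whose destinations are at least $k^{-4}$ from $\partial\Omega$. For large $k$, Lemma 2.1 with $\kappa=k^{-25}$ realizes such steps with weights in $[1,m^2]$.

*Forming layers.* Let $n$ be the least integer with $2^{-n}\le4^{-b-1}s$, so that $n=\frac1d\log_2k+O(b)$. Divide the range of heights into $2^n$ equal intervals, and call their midpoints *layers*.

Consider a component containing a center of negative height, and number its centers from highest to lowest. In round $j\le b$, its $j$-th center rises to a layer, by an amount $a_j\in[4^{b-j}2^{-n},\,2\cdot4^{b-j}2^{-n})$, while its other centers stay in place. The remaining components are treated symmetrically, moving downward.

Each earlier center of the component started at least as high as the $j$-th and has risen by at least $2a_j$. Each later one is no higher than the $j$-th. So all of them differ in height from the destination by at least $a_j$, and the slack against them is at least $k^{-6}$. The same bound holds for centers that stay in place. All displacements are below $s/8$, so the slack between components is at least $s^2/2$.

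*Merging layers.* Pair consecutive layers, and move each center vertically to the height midway between the two layers of its pair. No layer is closer to that height than its own, so the slack is at least $k^{-6}$. After $n$ such rounds, all centers have the same height.

*Shrinking.* Put $\varepsilon=k^{-9}$. For each horizontal coordinate $u$ in turn, we make two steps that change only $u$ and the height. First, move the centers vertically to the upper half of the circle of radius $5/8$ about $(0,-1/4)$ in these two coordinates. Then move them radially inward to height $-1/4+\varepsilon$.

This replaces $u$ by $\varepsilon u/\sqrt{25/64-u^2}$. The new value is at most $4\varepsilon/3$ in absolute value, and differences are multiplied by at least $\varepsilon$. The vertical step starts from a common height, so its slack is at least $\varepsilon^2k^{-6}=k^{-24}$. The radial step obeys the same bound. Indeed, points $p,q$ of a circle about the origin satisfy $|\theta p-q|^2-|\theta p-p|^2=\theta|p-q|^2$, and our contraction factors $\theta$ are at least $\varepsilon$.

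*Scattering.* Perturb the targets by at most $k^{-2}$ so that their heights differ by at least $k^{-4}$ and they are at least $k^{-4}$ from $\partial\Omega$. Move each center vertically to the height of its target, with slack at least $k^{-24}$. Then move it horizontally to the target, with slack at least $k^{-8}-O(\varepsilon)$.

The total is $b+n+2d$ rounds. Finally, displacing optimal centers by $k^{-2}$ changes the loss by $O(k^{-2})=O(L_k^*/k)$. ∎

The assumption $d\ge2$ matters. On the line, the centers keep their order and an interval loses at most two of them per round. The proof of part 1 then gives a lower bound linear in $k$.

## 5 Soft Membership Assignments

We return to the setting of Definition 2.1. Soft memberships are not subject to (2.2), and the dependence on $k$ disappears.

**Theorem 5.1.** *For all $k,d\ge2$, we have $T_{\rm EM}(k,d)=2$ and $T_{\rm HM}(k,d)\le3$.*

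In (2.1), a factor of $g_i(x)$ depending only on $i$ cancels, and a factor depending only on $x$ can be absorbed in the weights. So we may replace $g_i$ by $K_i(x)=e^{\mu_i\cdot x}$ for EM, and by $K_i(x)=|x-\mu_i|^{-a-2}$ for $k$-Hmeans. Call $\boldsymbol\mu\to\boldsymbol\nu$ *admissible* if, for every nonzero $\boldsymbol\lambda\in(\mathbb R^d)^k$, the function

$$H_{\boldsymbol\lambda}(x)=\sum_iK_i(x)\,\lambda_i\cdot(x-\nu_i)$$

is negative at some point other than the centers.

**Lemma 5.1.** *Admissibility is an open condition on $(\boldsymbol\mu,\boldsymbol\nu)$. If it holds, then $\boldsymbol\mu$ can be steered to $\boldsymbol\nu$ in one round.*

*Proof.* By compactness, there are finitely many small balls such that, for each unit $\boldsymbol\lambda$, the function $H_{\boldsymbol\lambda}$ is negative throughout one of them. The same balls can be chosen to work in a neighborhood of $(\boldsymbol\mu,\boldsymbol\nu)$.

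Once $S$ meets all these balls, the vectors $\Phi(x)=(K_i(x)(x-\nu_i))_i$, for $x\in S$, lie in no closed half-space bounded by a hyperplane through $0$. They therefore generate $\mathbb R^{kd}$ as a cone. Writing $-\sum_x\Phi(x)$ as a nonnegative combination of them gives weights $w\ge1$ with $\sum_xw(x)\Phi(x)=0$. This is (2.1). ∎

*Proof of Theorem 5.1 for EM.* For any positive definite matrix $A$, the transition $\mu_i\to A\mu_i$ is admissible. Indeed, $H_{\boldsymbol\lambda}$ has mean zero under the Gaussian law $\mathcal N(0,A)$. It does not vanish identically, since distinct exponentials are linearly independent over the polynomials.

Choose a unit vector $u$ and labelings for which $s_i=u\cdot\mu_i$ and $t_i=u\cdot\nu_i$ are both strictly increasing. Put $b_1=0$ and $b_{i+1}=b_i+(s_{i+1}-s_i)(t_i+t_{i+1})/2$. Then $j=i$ is the unique maximizer of $s_j\,u\cdot x-b_j$ at $x=\nu_i$, and hence on some ball $B(\nu_i,\delta)$.

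In the first round, take $A=I+Muu^{\mathsf T}$. In the second round, up to constant factors,

$$K_j(x)=\exp\big(\mu_j\cdot x+M(s_j\,u\cdot x-b_j)\big).$$

For $j\ne i$, the ratio $K_j/K_i$ tends to $0$ uniformly on $B(\nu_i,\delta)$ as $M\to\infty$. Given $\boldsymbol\lambda\ne0$, take $i$ with $|\lambda_i|$ largest, and put $x=\nu_i-\delta\lambda_i/|\lambda_i|$. Then $H_{\boldsymbol\lambda}(x)\le K_i(x)|\lambda_i|(-\delta+o(1))$, uniformly in $\boldsymbol\lambda$. So the transition to $\boldsymbol\nu$ is admissible for large $M$.

One round does not always suffice. It sends every $\mu_i$ to $\nabla\psi(\mu_i)$, where $\psi(\theta)=\ln\sum_xw(x)e^{\theta\cdot x}$. This function is strictly convex once $S$ affinely spans $\mathbb R^d$, so $(\mu_i-\mu_j)\cdot(\mu_i'-\mu_j')>0$. Centers on a line thus cannot be sent to a perpendicular line in one round. ∎

*Proof of Theorem 5.1 for $k$-Hmeans.* Let $u$ be a unit vector. We first show that $\mu_i\to\mu_i+t_iu$ is admissible whenever all $t_i\ge0$. If some $\lambda_i\ne0$ has $\lambda_i\cdot u\ge0$, then $H_{\boldsymbol\lambda}(\mu_i-\tau\lambda_i)\to-\infty$ as $\tau\downarrow0$. Otherwise every nonzero $\lambda_i$ has $\lambda_i\cdot u<0$, and $H_{\boldsymbol\lambda}(\tau u)<0$ for large $\tau$.

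Now consider, for large $M$,

$$\mu_i\ \to\ \mu_i+iMu\ \to\ \nu_i+iMu\ \to\ \nu_i .$$

The first and last transitions are of the form just treated. Admissibility for $k$-Hmeans is invariant under dilation. After division by $M$, the middle transition tends to the admissible transition $iu\to iu$. By Lemma 5.1, it is admissible for large $M$. ∎

## 6 Conclusion

On large samples from a positive density, reweighting can take each of the three algorithms out of any local optimum and to any target. The speed depends on the membership rule. Soft assignments need at most three rounds. Hard assignments need $\Theta(1+\log k/\log d)$ rounds in the worst case, and $(1/d+o(1))\log_2k$ rounds from Forgy's initialization on a non-uniform density.

Some overlap in the data is necessary. If two groups of points are far apart and each has a center in its convex hull, no weights make $k$-means transfer a center between them. Theorems 3.1 and 5.1 give no bound on the sample size or on the weights, whereas Theorem 4.1 gives polynomial bounds on both. We leave open the steering time when the ratio of the largest weight to the smallest is bounded by a constant.

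## References

[1] B. Zhang, M. Hsu, and U. Dayal, "K-harmonic means: a spatial clustering algorithm with boosting," in *Temporal, Spatial, and Spatio-Temporal Data Mining*, Springer, 2000, pp. 31–45.

[2] G. Hamerly and C. Elkan, "Alternatives to the k-means algorithm that find better clusterings," in *Proc. of CIKM*, 2002, pp. 600–607.

[3] R. Nock and F. Nielsen, "An abstract weighting framework for clustering algorithms," in *Proc. of the SIAM International Conference on Data Mining*, 2004.

[4] R. Nock and F. Nielsen, "On weighting clustering," *IEEE Trans. on Pattern Analysis and Machine Intelligence*, vol. 28, 2006.

[5] M. Ackerman, S. Ben-David, S. Brânzei, and D. Loker, "Weighted clustering," arXiv:1109.1844.

[6] S. G. Lee, Y. Diaz-Mercado, and M. Egerstedt, "Multirobot control using time-varying density functions," *IEEE Trans. on Robotics*, vol. 31, 2015.

[7] S. Martínez, F. Bullo, J. Cortés, and E. Frazzoli, "Synchronous robotic networks and complexity of control and communication laws," arXiv:math/0501499.

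[8] E. D. Demaine, S. P. Fekete, P. Keldenich, H. Meijer, and C. Scheffer, "Coordinated motion planning: reconfiguring a swarm of labeled robots with bounded stretch," arXiv:1801.01689.

[9] T.-H. H. Chan, M. Dinitz, and A. Gupta, "Spanners with slack," in *Proc. of the European Symposium on Algorithms*, 2006.

[10] F. W. Gehring and B. P. Palka, "Quasiconformally homogeneous domains," *Journal d'Analyse Mathématique*, vol. 30, pp. 172–199, 1976.

[11] L. G. Valiant and G. J. Brebner, "Universal schemes for parallel communication," in *Proc. of STOC*, 1981, pp. 263–277.

[12] S. Har-Peled and M. Mendel, "Fast construction of nets in low-dimensional metrics and their applications," *SIAM Journal on Computing*, vol. 35, pp. 1148–1184, 2006.

[13] T. F. Gonzalez, "Clustering to minimize the maximum intercluster distance," *Theoretical Computer Science*, vol. 38, pp. 293–306, 1985.

[14] S. Graf and H. Luschgy, *Foundations of Quantization for Probability Distributions*, Lecture Notes in Mathematics 1730, Springer, 2000.
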